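# Battery Capacity Needed to Stabilize Linear Plants with Energy Harvesting Sensors over Lossy, Unacknowledged Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant of dimension $n$ receives feedback from any number of energy harvesting sensors. Energy comes from a finite Markov source, and each packet is lost independently with positive probability. A central scheduler sees the energy history, but neither the plant state nor acknowledgments. All data are rational. We find the optimal mean-square growth exponent in the limit of large batteries, and hence an exact condition for some finite battery to stabilize the plant. Our main theorem is that, if the open-loop matrix is invertible, capacity $B$ comes within $O(B^{-1/(8n^4)})$ of this limit. No commutativity, irreducibility or genericity is assumed. The power must depend on the dimension: for every even $n$ there is a system whose gap is at least of order $B^{-2/n}$. For every plant, invertible or not, the limit is computable to any accuracy. In contrast, stabilizability is undecidable if the links are lossless or acknowledged.

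## I. Introduction

Energy harvesting lets sensors run without maintenance, at the price of feedback that is available only part of the time. The designer of such a loop faces two questions. Can any battery and transmission policy stabilize the plant? If so, how large must the battery be?

Watkins, Gatsis, Nowzari and Pappas [1] certify the stability of a given memoryless policy by a semidefinite program. For a scalar plant with one sensor, they show that greedy transmission stabilizes whenever any policy does, which determines the critical battery capacity [2]. Greedy transmission already fails in dimension two. They propose dwell time policies for that case, without a guarantee, and leave multiple sensors to future work. Other studies give sufficient conditions [3], synthesize memoryless policies [4], or test schedules of a prescribed period for decoupled plants [5]. These works do not bound the period or the battery that a general plant requires.

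The obstacle is that minimizing the growth of a matrix product is a lower spectral radius problem. In general this quantity is discontinuous [6], and no algorithm approximates it [7]. It can be approximated for maps that are strictly positive on a cone [8], and for max-plus matrices [9], [10]. Neither result applies here. The second-moment map of an idle slot is not strictly positive, and products of real matrices can cancel.

*The main contribution* is to show that packet loss removes this obstacle. For rational data, lossy links, and policies that use only the energy history, we prove the following.

1. The large-battery exponent is the maximum, over energy prices, of a plant term plus a source term (Theorem 1).
2. If the open-loop matrix is invertible, schedules of length polynomial in $1/\varepsilon$ and batteries of size polynomial in $1/\varepsilon$ come within $\varepsilon$ of the optimum. The degree depends only on $n$. For every plant, the large-battery exponent is computable to any accuracy (Theorems 2 and 3).
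3. In even dimension $n$, the degree of the battery bound cannot be less than $n/2$ (Theorem 4).

The central step shows that every schedule is nearly dominated by one that dwells on a few short repeated patterns. Shrinking all dwell times by a common factor then produces a short schedule that is almost as good.

Several ideas have precedents. Reading a price from the battery level is familiar in utility maximization [11], and large-deviation optimality of drift-based policies is known for queues [12]. Replacing a long product by a few pieces that scale with time is close in spirit to [9]. Zeros of linear recurrences were used to study data losses in [13].

**Organization.** Section II states the problem. Section III gives the large-battery threshold. Section IV bounds the schedule length and the battery capacity. Section V gives examples that limit possible improvements, and Section VI concludes. The longer proofs are in the Appendix.

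**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\operatorname{spr}$ for the spectral radius, and $|w|$ for the length of a word. The letter $C$ denotes a positive constant that is computable from the system data, does not depend on the battery capacity, and may change from line to line.

## II. Problem Statement

### A. Plant Dynamics and Communication Channel

There are $m$ sensors. The sets of sensors that may transmit together form a family $\Sigma$ that is closed under taking subsets. We call its members *letters*, and write $0$ for the empty set.

At time $t$ the scheduler selects $a(t)\in\Sigma$. The packet of each sensor $i\in a(t)$ arrives independently with probability $\lambda_i$. If $\Gamma(t)$ is the set of packets that arrive, then
$$x(t+1)=A_{\Gamma(t)}x(t)+\omega(t),\qquad x(t)\in\mathbb R^n .$$
The open-loop matrix is $A_o=A_\emptyset$. The disturbances are i.i.d. with mean zero and covariance $W$. The case $m=1$ is the model of [1], and block diagonal matrices describe several plants.

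### B. Harvesting Process and Battery Dynamics

The source is a finite Markov chain $L(t)$ with row-stochastic transition matrix $\mathscr L$. It need not be ergodic. The source, the channel, the disturbances and $x(0)$ are independent.

Sensor $i$ harvests $h_i(L(t))\in\mathbb Z_{\ge0}$ units per slot, and each of its attempts uses an integer $\bar c_i\ge1$ units. Let $c(w)\in\mathbb Z^m$ be the energy used by a letter or word $w$. With capacity $B$, the batteries obey
$$b_i(t+1)=\min\{b_i(t)+h_i(L(t))-c_i(a(t)),\,B\},\qquad c(a(t))\le b(t)+h(L(t)).$$

### C. Transmission Policies

A *policy* selects $a(t)$ from the current and past values of $L$ and $b$ and its own past actions. It may be randomized and time-varying, and it may have unlimited memory. Like the memoryless and dwell time policies of [1], it does not observe $\Gamma$ or $x$. Discarding energy cannot help, because a policy can simulate the emptier battery.

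**Assumption 1.** The matrices $A_\Gamma$ and $\mathscr L$ and the numbers $\lambda_i$ are rational, $0<\lambda_i<1$ for all $i$, and $A_o$ is not nilpotent.

The last condition only removes a trivial case, in which silence gives exponent $-\infty$.

### D. Problem Statement

Following [1], a policy is *stabilizing* if there are $\alpha,M<\infty$ and $\xi<1$ such that
$$\mathbb E\|x(t)\|^2\le\alpha\xi^t\,\mathbb E\|x(0)\|^2+M\operatorname{Tr}W$$
for all $t$ and all initial conditions of the plant, batteries and source.

The *gain* of a schedule $w\in\Sigma^t$ is
$$f(w)=\mathbb E\|A_{\Gamma(t-1)}\cdots A_{\Gamma(0)}\|^2 .$$
It satisfies $f(wv)\le f(w)f(v)$. Fix an integer $\bar\theta$ with $e^{-\bar\theta}\le\min_i(1-\lambda_i)$. A lost packet has the same effect as an unsent one, so
$$f(w')\le e^{\bar\theta}f(w)\quad\text{if $w'$ is $w$ with one attempt cancelled.}\tag{1}$$

Let $V_t$ be the least expected gain of the first $t$ slots over all policies, maximized over $(b(0),L(0))$. This sequence is submultiplicative, so we may define
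$$\chi(B)=\lim_{t\to\infty}\tfrac1t\log V_t=\inf_t\tfrac1t\log V_t .$$
A large battery can simulate a small one, so $\chi(B)$ decreases to a limit $\chi_\infty$.

**Proposition 1.** *A stabilizing policy with capacity $B$ exists if and only if $\chi(B)<0$.*

**Proof:** See Appendix A. ∎

*The problem* is to determine $\chi_\infty$ and to bound $\chi(B)-\chi_\infty$. We write $B_{\rm crit}$ for the least $B$ with $\chi(B)<0$.

## III. Stabilizability with Large Batteries

For a price vector $\theta\in\Theta=[0,\bar\theta]^m$, define
$$P_T(\theta)=\frac1T\log\min_{w\in\Sigma^T}f(w)e^{\theta\cdot c(w)},\qquad P(\theta)=\lim_{T\to\infty}P_T(\theta)=\inf_TP_T(\theta),$$
$$\Lambda(\theta)=\log\operatorname{spr}\big(\operatorname{diag}(e^{-\theta\cdot h(\ell)})\,\mathscr L\big).$$
The function $P$ does not involve the source, and $\Lambda$ does not involve the plant. Let $\kappa$ be the largest of the numbers $\bar c_i$ and $h_i(\ell)$. All three functions are $\kappa$-Lipschitz in each coordinate.

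**Definition 1 (Price Policy).** Let $B\ge4\kappa T$. Let $\vartheta$ be the function that equals $\bar\theta$ on $[0,\kappa T]$, equals $0$ on $[B-\kappa T,B]$, and is linear in between. Every $T$ slots, set $\theta_i=\vartheta(b_i)$ and run a word that attains $P_T(\theta)$ and uses no sensor with $\theta_i=\bar\theta$.

Such a word exists by (1). It is feasible because every sensor that it uses has $b_i>\kappa T$.

**Theorem 1 (Large-Battery Threshold).** *Under Assumption 1,*
$$\chi_\infty=\max_{\theta\in\Theta}\{P(\theta)+\Lambda(\theta)\}.$$
*Thus some finite capacity permits stabilization if and only if $P+\Lambda<0$ on $\Theta$. For $T\ge2$ and $B\ge4\kappa T$, the growth exponent of the price policy, and hence $\chi(B)$, is at most*
$$\max_{\theta\in\Theta}\{P_T(\theta)+\Lambda(\theta)\}+C\Big(\frac{\log T}{T}+\frac TB\Big).\tag{2}$$

**Proof:** See Appendix B. ∎

**Remark 1.** The price policy uses neither the state of the source nor its transition probabilities. The lower bound in Appendix B holds even for a scheduler that knows the entire future harvest. Prediction therefore does not improve the large-battery threshold.

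## IV. Transmission Policy and Battery Design

Theorem 1 alone gives neither a battery size nor a test, because it does not say how fast $P_T$ converges. The next theorem is the core of the paper.

**Theorem 2 (Short Schedules Are Nearly Optimal).** *Let Assumption 1 hold.*

*(i) If $A_o$ is invertible, then $P_T(\theta)\le P(\theta)+CT^{-1/(7n^4)}$ for all $T\ge1$ and $\theta\in\Theta$.*

*(ii) For any $A_o$ and rational $\varepsilon>0$, one can compute $T$ such that $P_T\le P+\varepsilon$ on $\Theta$.*

**Proof:** See Appendix C. ∎

The proof rests on the fact that any subset of the attempts may be lost. A stretch of a schedule that uses its letters often enough therefore spreads the second moment over the whole algebra that they generate. This limits cancellation between what precedes the stretch and what follows it. Between such stretches, the schedule consists of few segments with smaller algebras, which we treat by induction.

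**Theorem 3 (Battery Capacity).** *Let Assumption 1 hold.*

*(i) If $A_o$ is invertible, then for all $B\ge1$,*
$$0\le\chi(B)-\chi_\infty\le CB^{-1/(8n^4)}.$$
*In particular, if $\chi_\infty=-\delta<0$, then $B_{\rm crit}\le1+(C/\delta)^{8n^4}$.*

*(ii) For any $A_o$ and rational $\varepsilon>0$, one can compute $\chi_\infty$ to within $\varepsilon$, together with a capacity and a price policy whose exponent is at most $\chi_\infty+\varepsilon$. Hence an algorithm decides whether finite batteries suffice, provided that $\chi_\infty\ne0$.*

**Proof:** For (i), insert Theorem 2(i) in (2) with $T=\lceil B^{7n^4/(7n^4+1)}\rceil$. The finitely many $B$ for which (2) does not apply are absorbed in $C$. Indeed, silence and (1) give
$$2\log\operatorname{spr}A_o-m\bar\theta\le\chi_\infty\le\chi(B)\le2\log\operatorname{spr}A_o .$$
For (ii), take $T$ from Theorem 2(ii) for accuracy $\varepsilon/3$. Passing to a multiple of $T$ does not increase $P_T$. Choose the multiple, and then $B$, to make the last term of (2) smaller than $\varepsilon/3$. The Lipschitz function $P_T+\Lambda$ can be maximized to any accuracy on a grid. ∎

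Multiplying all plant matrices by $\eta>0$ adds $2\log\eta$ to both $\chi(B)$ and $\chi_\infty$. One constant $C$ therefore serves the whole scaled family as its margin $\delta$ tends to zero.

At $\theta=0$, Theorem 2 applies to scheduling a shared lossy network without energy constraints. It bounds the period that must be searched to come within $\varepsilon$ of the best schedule. The theorem also covers each fixed battery for the deterministic sources of [1].

**Corollary 1.** *Under Assumption 1, if the source is a deterministic cycle, then $\chi(B)$ is computable to any accuracy for every $B$.*

**Proof:** Let $\tau$ be a multiple of the period. Take as new letters the words of length $\tau$ that are feasible from full batteries at a fixed phase. Appendix C proves Theorem 2 for such alphabets, so their optimal exponent per slot, $P^{(\tau)}$, is computable. Every feasible schedule starting at that phase is a concatenation of new letters, so $\chi(B)\ge P^{(\tau)}$.

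Conversely, follow any concatenation and cancel the attempts that are infeasible. Compare each battery with one that is refilled at the start of every block. Within a block, the shortfall is at most $B$, never grows, and falls at each cancellation. By (1), $\chi(B)\le P^{(\tau)}+mB\bar\theta/\tau$. ∎

## V. Examples

### A. Plants That Need Large Batteries

Fix $m\ge2$ and allow one sensor per slot. Take $\lambda_i=\frac12$, $\bar c_i=m$, $h_i\equiv1$ and $A_o=I$. Label the $n=2m-2$ coordinates $o,\ y_1,\dots,y_{m-1},\ z_2,\dots,z_{m-1}$.

The matrix $A_k$ of sensor $k$ has diagonal entries $\frac12$, except that the entry at $z_j$ is $\frac34$ in $A_1$ and $0$ in $A_j$. Its off-diagonal entries are $2$ on the following edges and $0$ elsewhere:

- for $k=1$, all edges $o\to y_j$, $o\to z_j$ and $z_j\to y_j$;
- for $k\ge2$, the edges $y_j\to o$ with $j<k$.

**Theorem 4 (The Degree Grows with the Dimension).** *For this system, $\chi_\infty=\log\frac58$, and $\chi(B)-\chi_\infty\ge C^{-1}B^{-2/n}$ for all $B\ge1$.*

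**Proof:** See Appendix D. ∎

Now scale the matrices by a rational $\eta$ slightly below $\sqrt{8/5}$. The open loop is unstable, every $A_k$ is stable, and $B_{\rm crit}\ge(C\delta)^{-n/2}$ as $\delta\to0$. The nearly optimal schedules in the proof use dwell times nested on $m-1$ time scales.

### B. Lossless or Acknowledged Links

The next statement adapts the mortality argument of [7]. It shows that Theorem 3(ii) needs both of our restrictions on the links.

**Proposition 2.** *For multi-sensor systems with $n=3$, stabilizability is undecidable if all $\lambda_i=1$, and $\chi_\infty$ then cannot be approximated. Stabilizability is also undecidable if all $\lambda_i=\frac9{10}$ and policies may observe past values of $\Gamma$.*

**Proof:** It is undecidable whether given integer $3\times3$ matrices $A_1,\dots,A_m$ have a zero product [14]. Allow one sensor per slot, and take $A_o=2I$ and $h_i\equiv\bar c_i=1$, so that energy never binds. If no product is zero, every transition matrix is a nonzero integer matrix. The exponent is then nonnegative, and no policy stabilizes.

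Suppose that a product of length $k$ is zero. With lossless links, repeating it gives exponent $-\infty$. With acknowledgments, resend each factor until it arrives. The expected gain after $t$ slots is $O(t^k(4/10)^t)$, so restarting this rule at long enough intervals stabilizes. ∎

## VI. Conclusions and Future Work

For rational systems with lossy, unacknowledged links, we have characterized when finite batteries permit stabilization and shown that the threshold exponent is computable. When the open-loop matrix is invertible, the required capacity is polynomial in the inverse margin. In even dimensions the worst-case degree lies between $n/2$ and $8n^4$.

The constants are very large and the algorithm enumerates words, so it is not a practical design method. We have not determined the best degree or proved a polynomial bound for singular $A_o$. We have also not shown how to recognize the boundary case $\chi_\infty=0$, or how to compute $\chi(B)$ for a prescribed $B$ with a random source.

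## Appendix

### A. Proof of Proposition 1

Suppose that a policy stabilizes. Letting $x(0)$ tend to infinity along each coordinate axis gives $V_t\le n\alpha\xi^t$, so $\chi(B)<0$.

Conversely, suppose that $V_T<1$, and restart an optimal $T$-slot policy every $T$ slots. Every interval of length $t$ then has expected gain at most $\alpha\xi^t$, for some $\alpha$ and some $\xi<1$. The disturbances have mean zero and are independent of the transition matrices. Hence
$$\mathbb E\|x(t)\|^2\le\alpha\xi^t\mathbb E\|x(0)\|^2+\alpha(1-\xi)^{-1}\operatorname{Tr}W.\qquad∎$$

### B. Proof of Theorem 1

Let $H_t=\sum_{j<t}h(L(j))$. The quantity $\max_\ell\mathbb E_\ell e^{-\theta\cdot H_t}$ is the largest row sum of the $t$-th power of the matrix that defines $\Lambda$. That matrix has entries in $[0,1]$ and spectral radius at least $e^{-m\kappa\bar\theta}$. Its Schur form therefore gives, uniformly on $\Theta$,
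$$e^{t\Lambda(\theta)}\le\max_\ell\mathbb E_\ell e^{-\theta\cdot H_t}\le Ct^Ce^{t\Lambda(\theta)}.\tag{3}$$

*Lower bound.* Start with empty batteries. Every feasible word of length $t$ satisfies $c(w)\le H_t$, so $f(w)\ge e^{tP(\theta)-\theta\cdot H_t}$. By (3), $\chi(B)\ge P(\theta)+\Lambda(\theta)$.

*Upper bound.* Put $\Psi(b)=\sum_i\int_{b_i}^B\vartheta$, so that $0\le\Psi\le m\bar\theta B$. Consider one block of the price policy, with price $\theta$, word $w$, harvest $H$ and final battery $b'$.

If $\theta_i>0$, then $b_i<B-\kappa T$, so battery $i$ does not overflow during the block. Thus $\theta\cdot(b'-b)=\theta\cdot(H-c(w))$. Also $|b_i'-b_i|\le\kappa T$, and $\vartheta$ is $(2\bar\theta/B)$-Lipschitz. Therefore
$$\Psi(b')\le\Psi(b)+\theta\cdot(c(w)-H)+m\bar\theta\kappa^2T^2/B .$$
By (3), conditionally on the past,
$$\mathbb E\big[f(w)e^{\Psi(b')}\big]\le e^{\Psi(b)}\exp\big(T(P_T(\theta)+\Lambda(\theta))+C\log T+CT^2/B\big).$$
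Iterating and using submultiplicativity proves (2). The estimate holds from the start of every block, so the policy stabilizes when (2) is negative, as in Appendix A.

Finally, let $B\to\infty$ and then $T\to\infty$. The convergence $P_T\to P$ is uniform because these functions share a Lipschitz constant. ∎

### C. Proof of Theorem 2

#### 1) Ensembles

An *ensemble* is a finite list of complex $n\times n$ matrices. We use the following notation.

- $F+G$ is the concatenation of two lists, and $FG$ is the list of all products.
- $\alpha F$ multiplies each member by $\sqrt\alpha$.
- $\{K\}$ is a one-member list, and $[U]$ is an orthonormal basis of a matrix subspace $U$.
- The *mass* of $F$ is $\langle F\rangle=\sum_{K\in F}\|K\|^2$.

Write $F\le G$ if $\sum_{K\in F}|\varphi(K)|^2\le\sum_{K\in G}|\varphi(K)|^2$ for every linear functional $\varphi$. The definition and the Cauchy–Schwarz inequality give three rules, which we use throughout.

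- **(R1)** The order is preserved by sums, by products, and by linear maps applied to each member. Mass is monotone and submultiplicative.
- **(R2)** If the members of $F$ lie in $U$, then $F\le\langle F\rangle[U]$.
- **(R3)** $\{\sum_jc_jK_j\}\le(\sum_j|c_j|^2)\sum_j\{K_j\}$. Hence $F\le CG$ for fixed ensembles with $\operatorname{span}F\subseteq\operatorname{span}G$.

We prove the theorem for any finite alphabet $\Sigma\ni0$ with ensembles $E_a=\sum_j\alpha_{a,j}\{K_{a,j}\}$ of the following kind. The matrices $K_{a,j}$ are rational, and the weights lie in $[1/C_0,C_0]$. Moreover $E_0=\{A\}$ with $A$ not nilpotent, and $A$ is one of the $K_{a,j}$ for every $a$. In particular,
$$E_a\ge C_0^{-1}E_0.\tag{4}$$
Set $E_{a_1\cdots a_t}=E_{a_t}\cdots E_{a_1}$ and $P_T=\frac1T\log\min_{|w|=T}\langle E_w\rangle$.

Theorem 2 is the case $E_a=e^{\theta\cdot c(a)}\sum_{\Gamma\subseteq a}\mathbb P(\Gamma\mid a)\{A_\Gamma\}$. Our constants depend on the weights only through $C_0$, so they are uniform in $\theta$.

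Until the last step, $A$ is invertible. Let $q$ be the number of roots of unity in the splitting field of its characteristic polynomial. The eigenvalues of $A^q$ generate a torsion-free multiplicative group. Pass to the alphabet $\Sigma^q$, padding with zeros when $q$ does not divide $T$, which costs $C/T$. We may thus assume that **the eigenvalues of $A$ generate a torsion-free group.**

#### 2) The algebra of a subalphabet

Let $0\in S\subseteq\Sigma$. Let $\mathcal A=\mathcal A_S$ be the unital complex algebra generated by all $A^{-j-1}KA^j$ with $j\in\mathbb Z$, $a\in S$ and $K\in E_a$. Then $A\mathcal A=\mathcal AA$, and for $w\in S^t$ the members of $E_w$ lie in $A^t\mathcal A$.

Put $\mathcal B=\sum_j\mathcal AA^j$, and let $\mathcal R$ be the radical of $\mathcal A$. Conjugation by $A$ preserves $\mathcal R$. So $\mathcal{BR}$ is an ideal of $\mathcal B$, and $(\mathcal{BR})^n=0$.

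We use two classical facts [15]. By the Wedderburn–Malcev theorem, $\mathcal A=\mathcal D\oplus\mathcal R$ for a semisimple subalgebra $\mathcal D$, and any two such subalgebras are conjugate under $I+\mathcal R$. By the Skolem–Noether theorem, every automorphism of a full matrix algebra is inner.

**Lemma 1.** *There is a unit $y\in\mathcal A$ such that $Z=yA$ commutes with every element of $\mathcal D$. Consequently $Z^t\mathcal A=\mathcal AZ^t=A^t\mathcal A$.*

**Proof:** Conjugation by $A$ permutes the simple factors of $\mathcal A/\mathcal R$. A nontrivial cycle would give this map an eigenvalue that is a root of unity other than $1$. Its eigenvalues are quotients of eigenvalues of $A$, so every factor is fixed.

The algebra $A\mathcal DA^{-1}$ is another complement of $\mathcal R$. Hence some element of $(I+\mathcal R)A$ normalizes $\mathcal D$. It preserves each simple factor, so it acts as conjugation by a unit of $\mathcal D$. Divide by that unit. ∎

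Let $p$ range over the identities of the simple factors of $\mathcal D$. Let $Q_\mu$ be the projection onto the generalized $\mu$-eigenspace of $Z$, which is a polynomial in $Z$. Index the nonzero idempotents $p_k=pQ_\mu$ by $k=(p,\mu)$. There are at most $n$ of them, and they sum to $I$.

The nilpotent part $Z_0$ of $Z$ is central modulo $\mathcal{BR}$. So $\mathcal N=\mathcal{BR}+\mathcal BZ_0$ is a nilpotent ideal, $\mathcal N^n=0$, and
$$\mathcal B=\Big(\bigoplus_kp_k\mathcal D\Big)\oplus\mathcal N .$$
Each $p_k\mathcal D$ is isomorphic to a full matrix algebra, and the projections $\pi_k:\mathcal B\to p_k\mathcal D$ are homomorphisms. If $y\in\mathcal A$ has $\mathcal D$-component $\sigma(y)$, then
$$\pi_k(Z^ty)=\mu^tp_k\sigma(y).\tag{5}$$

Let $J_k=\mathcal Bp_k\mathcal B$ be the ideal generated by $p_k$, and let $G_k=[p_k\mathcal B]$. Since $Z$ commutes with $p_k$,
$$\operatorname{span}\big([\mathcal A]G_k\big)=J_k.\tag{6}$$
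The ensemble $\{\mu^tZ^{-t}\}G_k$ lies in $p_k\mathcal B$ and has mass at most $(t+2)^C$. By (R2),
$$\{Z^t\}G_k\ge(t+2)^{-C}|\mu|^{2t}G_k.\tag{7}$$

For a nonempty word $w$ over $S$, put $g_k(w)=\log\langle\pi_k(E_w)\rangle$ and $\gamma_k(w)=g_k(w)/|w|$. Each $g_k$ is subadditive. By (4) and the invertibility of $A$, we have $|\gamma_k(w)|\le C$.

There are finitely many $S$. All the algebraic objects above, including the orthonormal bases, can be chosen with algebraic entries and found by exact computation and exhaustive search. This is why the constants below are computable.

#### 3) Mixing

Call a word over $S$ *complete* if its letters, together with $0$, form a set $S'$ with $\mathcal A_{S'}=\mathcal A_S$.

**Lemma 2.** *There is a computable $K_0$ such that every concatenation $v$ of $K_0$ complete words satisfies $E_v\ge e^{-C|v|}[\mathcal A]\{Z^{|v|}\}[\mathcal A]$.*

**Proof:** We use Schmidt's theorem [16]. It concerns a nonzero complex linear recurrence of order at most $n^2$ in which no quotient of distinct characteristic roots is a root of unity. Such a sequence has at most $\nu$ zeros, where $\nu$ is an explicit function of $n$. Take $K_0=n^22^{|\Sigma|}(\nu+1)$.

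Let $U_j=A^{-j}\operatorname{span}E_{v_j}$, where $v_j$ is the prefix of length $j$. Then $U_0=\mathbb CI$. The space $U_{j+1}$ is spanned by the spaces $A^{-j-1}KA^jU_j$, with $K$ a member of the next letter. One such $K$ is a multiple of $A$, so the $U_j$ form an increasing chain in $\mathcal A$.

The chain has fewer than $n^2$ strict increases. It is therefore constant, equal to $U$ say, across $2^{|\Sigma|}(\nu+1)$ consecutive complete words. Of these words, $\nu+1$ have the same letter set $S'$.

Take $a\in S'$, $K\in E_a$, $y\in U$, and a functional $\varphi$ that vanishes on $U$. The recurrence $j\mapsto\varphi(A^{-j-1}KA^jy)$ has more than $\nu$ zeros, and its roots lie in a torsion-free group. So it vanishes identically. Thus $\mathcal AU\subseteq U$, and $I\in U$ gives $U=\mathcal A$.

We have shown that $E_v$ spans $A^t\mathcal A$, where $t=|v|$. Choose a basis among its members. Up to factors in $[e^{-Ct},e^{Ct}]$, these are integer matrices of norm at most $e^{Ct}$, whose Gram determinant is at least $1$. By (R3), $[A^t\mathcal A]\le e^{Ct}E_v$. Now apply (R2) to $[\mathcal A]\{Z^t\}[\mathcal A]$. ∎

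#### 4) Dwell models and their compression

A *dwell factor* with a nonempty pattern $u$ over $S$ and a duration $t\ge0$ is
$$M(S,u,t)=\sum_ke^{t\gamma_k(u)}[J_k].$$
A *model over $S$* is a nonempty product of dwell factors whose alphabets are subsets of $S$. Its members lie in $\mathcal B$.

Put $\Pi=[\mathbb C[A]]$. Every $J_k$ is an ideal of an algebra that contains $A$, so every model satisfies
$$\Pi M\le CM.\tag{8}$$

**Lemma 3 (Compression).** *Let $M$ be a model over $S$ with at most $r$ factors, patterns of length at most $N$, and total duration $t$. For every integer $1\le s\le t$ there is $w'\in S^s$ such that*
$$\langle\pi(E_{w'})\rangle\le e^{Cr(N+\log s)}\langle\pi(M)\rangle^{s/t}$$
*holds when $\pi$ is the identity and when $\pi$ is any of the maps $\pi_k$ of $S$.*

**Proof:** First consider one factor, with its own algebra, and abbreviate it as $M(\ell)$ when its duration is $\ell$. Let $v$ be the prefix of $uuu\cdots$ of length $\ell$. We claim that
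$$E_v\le e^{CN}(\ell+1)^CM(\ell).\tag{9}$$

Split each member of each letter into its image under $\bar\pi=\sum_k\pi_k$ and a remainder in $\mathcal N$. Expand the product. Terms with $n$ or more remainders vanish, which leaves at most $(\ell+1)^n$ choices of positions. By (R3), $E_v$ is at most $(\ell+1)^n$ times the sum of the corresponding product ensembles.

A stretch $v'$ between remainders has $g_k(v')\le|v'|\gamma_k(u)+CN$. Since $p_k\mathcal D\subseteq J_k$, this gives $\bar\pi(E_{v'})\le e^{CN}M(|v'|)$, also when $v'$ is empty. A remainder is at most $CM(1)$, since $\sum_kJ_k=\mathcal B$. Finally, $J_kJ_l\subseteq J_k\cap J_l$ gives $M(\ell_1)M(\ell_2)\le CM(\ell_1+\ell_2)$. Using this at most $2n$ times proves (9).

Let the factors of $M$ have durations $t_j$, and put $\zeta=s/t$. Choose integers $s_j\ge0$ with sum $s$ and $|s_j-\zeta t_j|\le1$. Let $w'$ follow the $j$-th pattern for $s_j$ slots, in order. By (9),
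$$E_{w'}\le e^{Cr(N+\log s)}M^{(\zeta)},$$
where $M^{(\zeta)}$ is $M$ with all durations multiplied by $\zeta$.

Expanding the product gives $\langle\pi(M^{(\zeta)})\rangle=\sum_i\beta_iX_i^\zeta$. Here $X_i>0$ and $\beta_i\ge0$ do not depend on $\zeta$, and $\sum_i\beta_i\le e^{Cr}$. Hölder's inequality bounds this sum by $e^{Cr}\langle\pi(M)\rangle^\zeta$. ∎

#### 5) Every word dominates a small model

**Lemma 4.** *Let $d=\dim\mathcal A_S$, $0<\varepsilon\le1$ and $w\in S^t$. There is a model $M$ over $S$ with total duration $t$, at most $C\varepsilon^{-2d}$ factors, and patterns of length at most $N=C\varepsilon^{-d(d+3)}$, such that*
$$E_w\Pi\ge e^{-\varepsilon t-N}M .$$

**Proof:** We use induction on $d$. It suffices to obtain $C\varepsilon t$ in place of $\varepsilon t$, since $\varepsilon$ can then be rescaled.

If $d=1$, each $E_a$ is equivalent to $\alpha_a\{A\}$ for some $\alpha_a$. We may take $Z=A$, and then $G_k=[J_k]$. Choose $a$ with the least $\alpha_a$, and let $u=a^{\lceil1/\varepsilon\rceil}$. Then $\gamma_k(u)\le\log(\alpha_a|\mu|^2)+C\varepsilon$. By (7),
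$$E_w\Pi\ge(t+2)^{-C}e^{t\gamma_k(u)-C\varepsilon t}[J_k].$$
Average over $k$ and use $\log(t+2)\le\varepsilon t+2/\varepsilon$.

Now let $d>1$, and let $N_0$ be the value of $N$ for $d-1$.

*Step 1: cutting the word.* From left to right, cut $w$ into shortest complete words, followed by an incomplete remainder. Replacing the last letter of a shortest complete word by $0$ makes it incomplete, at a constant cost by (4). The induction hypothesis applies to incomplete words, and (8) lets us chain the resulting bounds. So any concatenation $v$ of at most $C\varepsilon^{-2}$ of these parts satisfies
$$E_v\Pi\ge\exp(-\varepsilon|v|-C\varepsilon^{-2}N_0)\,M_v.\tag{10}$$
Here $M_v$ has duration $|v|$, at most $r=C\varepsilon^{-2d}$ factors, and patterns of length at most $N_0$.

Group the complete words $K_0$ at a time. Sort the groups by their index modulo $\lceil\varepsilon^{-2}\rceil+1$, and select the residue class of least total length. That length is at most $\varepsilon t$. If the class is empty, (10) applies to $w$ and we are done. Otherwise
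$$w=v_0\,z\,v_{J+1},\qquad z=x_0v_1x_1\cdots v_Jx_J,$$
where the $x_j$ are the selected groups. Inequality (10) applies to every $v_j$. Moreover $J+1\le\varepsilon t$, and $t_j:=|v_j|\ge\varepsilon^{-2}$ for $1\le j\le J$.

Put $s=\lceil rN_0/\varepsilon\rceil$, so that $r(N_0+\log s)\le C\varepsilon s$. We will find a pattern $u$ with $|u|\le Cs/\varepsilon$ and
$$E_z\Pi\ge e^{-C\varepsilon t-Cs}M(S,u,|z|).\tag{11}$$
Together with (8) and (10) for the two ends, this proves the lemma. Indeed, the resulting model has at most $2r+1$ factors, and $Cs/\varepsilon\le C\varepsilon^{-d(d+3)}$.

Fix $k=(p,\mu)$. Put $F_j=[\mathcal A]E_{v_j}[\mathcal A]$ and $X_j=\{Z^{|x_j|}\}$. The ensemble $[\mathcal A]\Pi$ spans $\mathcal B$, so Lemma 2 gives
$$E_z\Pi\ge e^{-C\varepsilon t}\,[\mathcal A]X_JF_J\cdots X_1F_1X_0G_k.\tag{12}$$
Call $j$ *short* if $t_j<s$, and *long* otherwise.

*Step 2: short pieces.* For short $j$, put
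$$\Delta_j=e^{g_k(v_j)}\{\mu^{-t_j}Z^{t_j}p\},\qquad Y_j=\{Z^{t_j}\}[\mathcal R].$$
We claim that
$$\Delta_j\le CF_j+e^{Cs}Y_j,\qquad Y_j\le e^{Cs}F_j.\tag{13}$$
The second inequality follows from (4) and $Z^{t_j}\mathcal R\subseteq A^{t_j}\mathcal A$.

For the first, let $e_{ab}$ be matrix units of $p\mathcal D$. If $D\in\mathcal D$ has coordinate $D_{ab}$ in this factor, then $\sum_ce_{ca}De_{bc}=D_{ab}\,p$. Choosing the largest coordinate gives
$$\|p_kD\|^2\{p\}\le C[\mathcal D]\{D\}[\mathcal D].$$
Write the members of $E_{v_j}$ as $Z^{t_j}y$ and take $D=\sigma(y)$. By (5), and because $Z$ commutes with $\mathcal D$,
$$\Delta_j\le C\sum_y[\mathcal D]\{Z^{t_j}\sigma(y)\}[\mathcal D].$$
Now write $\sigma(y)=y-(y-\sigma(y))$. The last term lies in $\mathcal R$, and these terms have total mass at most $e^{Cs}$. Rules (R2) and (R3) give (13).

Replace every short $F_j$ in (12) by $\Delta_j$. To compare the new product with the old one, insert the first inequality of (13) and expand. Terms with $n$ or more factors $Y_j$ vanish, because $(\mathcal{BR})^n=0$. At most $(J+1)^n$ terms remain. By the second inequality of (13), each is at most $C^Je^{Cs}$ times the old product.

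Thus (12) remains true after the replacement, with prefactor $e^{-C\varepsilon t-Cs}$. The loss $e^{Cs}$ is paid once, however many short pieces there are.

For short $j$, set $v_j'=v_j$. Since $t_j\ge\varepsilon^{-2}$, we have $\log(t_j+2)\le2\varepsilon t_j$. So (7) gives
$$\Delta_jG_k\ge\exp\big(t_j(\gamma_k(v_j')-C\varepsilon)\big)G_k.\tag{14}$$

*Step 3: long pieces.* Let $j$ be long, and write $M=M_{v_j}$. Using (6), then (10), then (8), we get
$$F_jG_k\ge C^{-1}[\mathcal A]E_{v_j}\Pi[J_k]\ge e^{-C\varepsilon t_j}[\mathcal A]M[J_k]\ge e^{-C\varepsilon t_j}[\mathcal B]M[J_k].\tag{15}$$

Each member of $M$ is a positive multiple of a product $x$ of at most $r$ matrices. These come from a fixed finite set of algebraic matrices of norm one. After multiplication by an integer of size at most $e^{Cr}$, the entries of $\pi_k(x)$ are algebraic integers in a fixed number field, with all conjugates at most $e^{Cr}$. A nonzero algebraic integer has field norm at least one in modulus. Hence either $\pi_k(x)=0$ or $\|\pi_k(x)\|\ge e^{-Cr}$.

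In the second case, let $e_{ab}$ be matrix units of $p_k\mathcal D$, and let $x_{ab}$ be the largest coordinate of $\pi_k(x)$. Then
$$y=x_{ab}^{-1}\sum_ce_{ca}\,x\,e_{bc}=p_k-y_0,$$
where $y_0\in p_k\mathcal Np_k$ and $\|y_0\|\le e^{Cr}$. Therefore $p_k=y(p_k+y_0+\dots+y_0^{n-1})$, and (R3) gives $\{p_k\}\le e^{Cr}[\mathcal B]\{x\}[\mathcal B]$.

Sum this over the members of $M$ with $\pi_k(x)\ne0$, with their weights, and multiply on the right by $G_k$. We obtain
$$\langle\pi_k(M)\rangle\,G_k\le e^{Cr}[\mathcal B]M[J_k].\tag{16}$$
Lemma 3 provides $v_j'\in S^s$, independent of $k$, with $\log\langle\pi_k(M)\rangle\ge t_j(\gamma_k(v_j')-C\varepsilon)$. Since $r\le\varepsilon t_j$, inequalities (15) and (16) give
$$F_jG_k\ge\exp\big(t_j(\gamma_k(v_j')-C\varepsilon)\big)G_k.\tag{17}$$

*Step 4: one pattern.* By (7), $X_jG_k\ge e^{-C|x_j|}G_k$. Apply this, (14) and (17) from right to left in the modified product (12), and finish with (6). For every $k$,
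$$E_z\Pi\ge\exp\Big(\sum_{j=1}^Jt_j\gamma_k(v_j')-C\varepsilon t-Cs\Big)[J_k].\tag{18}$$

If $J=0$, take $u=0$. Otherwise consider the vector $\bar\gamma=\sum_jt_j\gamma(v_j')/\sum_jt_j$, which has at most $n$ coordinates. By Carathéodory's theorem, it is a convex combination $\sum_i\beta_i\gamma(u_i)$ over at most $n+1$ words, each of length at most $s$. Let $u$ concatenate $\lceil\beta_is/(\varepsilon|u_i|)\rceil$ copies of each $u_i$. Then $s/\varepsilon\le|u|\le s/\varepsilon+(n+1)s$, and subadditivity gives $\gamma_k(u)\le\bar\gamma_k+C\varepsilon$.

In both cases $|z|-\sum_jt_j\le\varepsilon t$. Averaging (18) over $k$ therefore proves (11). ∎

#### 6) Conclusion

*Part (i).* Fix $T$, and let $w$ attain $P_t$ for some $t\ge T$. Apply Lemma 4, where $d\le n^2$. Then apply Lemma 3 with $s=T$ and $\pi$ the identity. Since $\langle M\rangle\le ne^{\varepsilon t+N}\langle E_w\rangle$,
$$P_T\le P_t+\varepsilon+\frac{N+\log n}{t}+\frac{C\varepsilon^{-2n^2}\big(\varepsilon^{-n^4-3n^2}+\log T\big)}{T}.$$
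Let $t\to\infty$, and take $\varepsilon=T^{-1/(7n^4)}$. The last term is at most $C\varepsilon$, which proves (i).

*Part (ii).* Now let $A$ be arbitrary. It is invertible on the nonzero rational subspace $V=\operatorname{range}A^n$. For an integer $\tau$, take the words $u0^n$ with $u\in\Sigma^\tau$ as new letters, and restrict their ensembles to $V$ in a fixed rational basis. These ensembles preserve $V$, and their idle matrix $A^{\tau+n}|_V$ is invertible. Part (i) therefore applies to them.

Replacing $n$ out of every $\tau+n$ letters by $0$ turns any schedule into a word in the new letters. By (4), the new optimal exponent per slot is at most $P+n\log C_0/(\tau+n)$. Conversely, if $v$ is a word in the new letters, then $\langle E_{0^nv}\rangle$ is at most $C$ times the restricted mass of $v$.

Choose $\tau$ large, and then choose the number $l$ of new letters by part (i). This gives a computable $T=n+l(\tau+n)$ with $P_T\le P+\varepsilon$. ∎

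### D. Proof of Theorem 4

Put $\beta=\frac58$. Idle slots do not change $f$, so first consider words without them. A *path* along $w$ either stays at its coordinate or follows an edge of the current letter. Its weight is the product of the following factors:

- $\frac{16}5$ for following an edge;
- $\frac54$ for staying at any $z_j$ on letter $1$;
- $\frac45$ for staying at $z_j$ on letter $j$;
- $1$ for every other stay.

These are the second moments of the corresponding random matrix entries, divided by $\beta$. All entries are nonnegative. So if there are $N_w$ paths and the largest weight is $\Omega_w$, then
$$\Omega_w\le f(w)\beta^{-|w|}\le N_w^2\,\Omega_w.\tag{19}$$

*Upper bound on $\chi_\infty$.* For an integer $R\ge2$, let $w_1=1^R$ and $w_k=(w_{k-1}k^{R^{k-1}})^R$. Every letter occurs $R^m$ times in $w_m$. Repeating $w_m$ is therefore feasible with capacity $2mR^m$, after an initial charging period.

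Consider $t$ slots of this schedule. Every run of equal letters has length at least $R$, and a path follows at most two edges in a run. Hence $\log N_w\le Ct(\log R)/R+O_R(1)$.

Split a path into excursions from $o$. On any interval, the number of letters $1$ exceeds the number of letters $j$ by at most $R^{j-1}$. So an excursion through $y_j$ has log-weight at most $CR^{j-1}$. It ends in a run of a letter greater than $j$, and no two excursions end in the same run. There are at most $C(t/R^j+1)$ such runs.

Thus $\log\Omega_w\le Ct/R+O_R(1)$, including the incomplete excursions at the two ends. Letting $R\to\infty$ in (19) gives $\chi_\infty\le\log\beta$.

*A path lemma.* Let $v$ use only the letters $1,\dots,k$, where $k<m$, and let it contain $N\ge1$ ones. We claim that some path from $o$ to $\{o,y_1,\dots,y_k\}$ has weight at least $(5/4)^{N^{1-1/k}}$. If $N=0$, staying at $o$ has weight one.

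For $k=1$, use the edge $o\to y_1$. For $k>1$, split $v$ at the letters $k$. Let the parts contain $N_j$ ones, with maximum $N_*$. There are two candidate paths.

- Concatenate the paths for $k-1$, returning to $o$ at each letter $k$. The exponent of $5/4$ is at least $NN_*^{-1/(k-1)}$.
- In a part with $N_*$ ones, enter $z_k$ on the first one and leave for $y_k$ on the last. Use $o\to y_k$ if $N_*=1$. The exponent is at least $N_*$.

The larger exponent is at least $N^{1-1/k}$, which proves the claim.

*Lower bound on $\chi(B)$.* Split a feasible schedule of length $t$ at the letters $m$. Let part $j$ have length $\ell_j$, with $I_j$ idle slots and $N_j$ ones. The paths for $k=m-1$ can be concatenated, so (19) gives
$$\log f(w)-t\log\beta\ \ge\ \log\tfrac54\sum_j\Big(I_j+N_j^{1-1/(m-1)}\mathbf 1_{N_j>0}\Big).$$

Each sensor makes at most $(B+\ell)/m$ attempts in any $\ell$ consecutive slots. Hence $\ell_j-I_j\le(m-1)(B+\ell_j)/m$, and so $N_j\le\ell_j\le m(I_j+B)$. Either $N_j\le2mI_j$ or $N_j\le2mB$. In both cases the $j$-th summand is at least $C^{-1}B^{-1/(m-1)}(I_j+N_j)$.

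Applying the energy bound to sensors $2,\dots,m$ over the whole schedule gives $\sum_j(I_j+N_j)\ge t/m-B$. Therefore $\chi(B)\ge\log\beta+C^{-1}B^{-1/(m-1)}$. Since $m-1=n/2$, both assertions follow. ∎
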